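# Log-concave neurons show no synergy on Gaussian inputs: sharp limits for one-layer encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of $R$ neurons encoding $N$ input components is studied, with no restriction on the decoder. We take a standard Gaussian input and conditionally independent finite-state neurons whose response probabilities are log-concave in the field, such as threshold and stochastic sigmoid units. The variance recoverable from the layer is proved to be at most the sum of the variances recoverable from its neurons one at a time. The same holds for the information about a white Gaussian signal under white Gaussian input noise. Hence, for $R\le N$ threshold units, the least squared error is $N-2R/\pi$, reached only by orthogonal weights and zero thresholds. For uniformly random binary inputs and $R/N\to0$, the best overlap allowed by $R$ threshold units is shown to be $(1+o(1))\sqrt{2R/(\pi N)}$. In this limit, $\pi\ln2$ times as many units are needed as in Shannon's bound.

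## 1 Introduction.

A feed-forward network with a narrow intermediate layer has to compress its input, and whatever that layer discards is lost to all the later ones. How few intermediate units will do, and what their weights should be, is the encoder problem of [Ackley et al 85].

In [Elizalde et al 91], explicit networks were built for alphabets of $N$ patterns. When $N=2^R$, their encoder for unary patterns has mutually orthogonal weight vectors and vanishing thresholds. Those authors then fed it all $2^N$ binary sequences, at zero and at finite temperature. They asked how to interpret the sequences that reach the same intermediate state and how the outcome depends on the encoder chosen. They also singled out the cases of non-binary networks and of more patterns than input units. Exact encoding of larger alphabets has since been studied in [Melkman et al 20]. When every input may occur and $R<N$, exact encoding is impossible, and the problem is to find how much of the input the best layer preserves.

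For linear units the answer is given by principal components [Baldi and Hornik 89]. For nonlinear units the closest result is that of [Shevchenko et al 23], which treats Gaussian inputs, odd activations without thresholds, and a *linear* decoder. With sign units, white input and $R\le N$, the least error found there is $N-2R/\pi$, attained by orthogonal weights. That work also points out that better decoders do not help if the encoder is a fixed rotationally invariant random matrix. They can help for non-Gaussian data [Kögler et al 24].

This leaves open whether some other choice of weights and thresholds, read by a nonlinear decoder, does better. The constant $2/\pi$ is classical for one unit (see [Kipnis and Duchi 19]). For many units reading the same input, the bounds known to us are those valid for any $R$-bit code [Shannon 59, Barnes et al 20]. At low rates Shannon's bound allows a recovered variance of $2\ln2\approx1.39$ per unit, against $2/\pi\approx0.64$. The perceptron codes of [Hosaka et al 02] do not decide the matter, since they use the perceptron as decoder and encode by search.

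The difficulty is that units may be *synergistic*, revealing more together than the sum of what they reveal separately [Schneidman et al 03]. We prove that this never happens for log-concave units with white Gaussian input, whatever their number, weights and thresholds. This determines the best encoder with $R\le N$ two-state units, at zero temperature and, for bounded weights, at finite temperature. It also solves the problem of maximal information transfer by $R\le N$ threshold units (cf. [Nadal and Parga 93]) when signal and input noise are white and Gaussian. For uniformly random binary patterns, it leads to the asymptotically least number of threshold units that preserves a given small overlap.

Section 2 contains the subadditivity theorem and its Gaussian consequences. Binary patterns are treated in section 3, and section 4 gives the conclusions. The proof rests on a one-dimensional correlation inequality, established in appendix A from two properties of log-concave densities which are proved in appendix B.

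## 2 The lossy encoding problem.

In this section the input $\xi$ is a standard Gaussian vector in $\mathbb R^N$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Entropies are measured in natural units.

Let $\sigma=(\sigma_1,\dots,\sigma_R)$ be the state of the intermediate layer. A state $c$ has accessibility $A(c)=\mathbb P(\sigma=c)$, and the inputs that reach it have the mean $M(c)=\mathbb E[\xi\mid\sigma=c]$. States with $A(c)=0$ are left out of all sums. The *recovered variance* is

$$V(\sigma)=\sum_cA(c)\,|M(c)|^2. \tag{2.1}$$

Since the conditional mean is the best decoder,

$$\min_d\ \mathbb E|\xi-d(\sigma)|^2=N-V(\sigma), \tag{2.2}$$

where $d$ ranges over all functions.

### 2.1 Log-concave units.

Unit $j$ has a weight vector $\omega_j$ of length one, a field $h_j=\omega_j\cdot\xi$, and finitely many states. Given $\xi$, the units choose their states independently, with probabilities

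$$\mathbb P(\sigma_j=r\mid\xi)=a_{jr}(h_j).$$

We call the unit *log-concave* if every response $a_{jr}$ is log-concave on $\mathbb R$, the value zero being allowed. The main examples are:

1. Threshold units, $\sigma_j=\operatorname{sign}(h_j-\theta_j)$, with $\operatorname{sign}0=+1$.
2. Sigmoid units at inverse temperature $\beta_j$, with $a_{j\pm}(h)=1/(1+e^{\mp2\beta_j(h-\theta_j)})$.
3. Multi-state units which report the interval, out of a finite partition of $\mathbb R$, that contains $h_j$.

A unit is *idle* if all its responses are constant almost everywhere. Taken alone, unit $j$ recovers the variance $V(\sigma_j)=\mathbb E\big(\mathbb E[h_j\mid\sigma_j]\big)^2$, which does not depend on $\omega_j$.

**Theorem 1:** *For a standard Gaussian input and any number of log-concave units,*

$$V(\sigma_1,\dots,\sigma_R)\le\sum_{j=1}^RV(\sigma_j). \tag{2.3}$$

*Equality holds if the weight vectors are mutually orthogonal. If no unit is idle and no two weight vectors are parallel, it holds only in that case.*

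Log-concavity cannot be dropped. A unit reporting whether $|h|>1$ has $V=0$, yet it strictly increases the variance recovered by $\operatorname{sign}h$.

### 2.2 Subadditivity of the recovered variance.

We shall split $V(\sigma)$ exactly into one term per unit. In the term of unit $j$, the other units enter only as side information about $h_j$. The following lemma, proved in appendix A, shows that side information of this kind can only lower the term.

**Lemma:** *Let $p$ be a log-concave probability density on $\mathbb R$ with all exponential moments finite. Let $m$ be its mean and $(y_-,y_+)$ the interior of its support. Let $\ell_s$ be finitely many continuous log-concave functions with $\sum_s\ell_s=1$. Denote by $m_s$ the mean of the density proportional to $\ell_sp$, and put*

$$u(y)=\sum_s\ell_s(y)\,m_s,$$

*omitting those $s$ with $\int\ell_sp=0$. Then*

$$\int_c^\infty(u-m)\,p\,dy\ge0\qquad\text{for }y_-<c<y_+, \tag{2.4}$$

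*and, at each endpoint that is finite,*

$$u(y_-)\le m,\qquad u(y_+)\ge m. \tag{2.5}$$

*These inequalities are strict if there is no open interval on which all the $\ell_s$ are constant.*

**Proof of Theorem 1:** Suppose first that no two weight vectors are parallel.

*1) The other units as side information.* Fix $j$ and write a state as $c=(r,s)$, where $r$ is the state of unit $j$ and $s$ that of the rest. With $z$ standard Gaussian in $\omega_j^\perp$, the probability of $s$ given $h_j=y$ is

$$\ell^j_s(y)=\mathbb E\prod_{i\ne j}a_{is_i}\big(y\,\omega_i\cdot\omega_j+\omega_i\cdot z\big). \tag{2.6}$$

These functions add up to one. They are log-concave, because marginals of log-concave functions are log-concave [Prékopa 73]. They are continuous, because each $\omega_i\cdot z$ has a density and each response has at most two discontinuities.

*2) The splitting.* A response $a$ is unimodal with values in $[0,1]$, so its distributional derivative $da$ is a measure of total variation at most 2. Gaussian integration by parts gives

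$$A(c)M(c)=\mathbb E\Big[\xi\prod_ja_{jc_j}(h_j)\Big]=\sum_j\omega_j\int\ell^j_{c_{-j}}\,\varphi\;da_{jc_j}, \tag{2.7}$$

where $c_{-j}$ is $c$ without its $j$th component. For non-smooth responses, first convolve them with a narrow Gaussian. As its width tends to zero, the corresponding functions $\ell^j_s\varphi$ converge uniformly, by the argument just used for continuity. The measures $da$ converge weakly with bounded total variation, so (2.7) passes to the limit.

Now $m_{rs}=\omega_j\cdot M(r,s)$ is the mean of the density proportional to $a_{jr}\ell^j_s\varphi$. Taking the scalar product of (2.7) with $M(c)$ and summing over $c$, we obtain

$$V(\sigma)=\sum_jT_j,\qquad T_j=\sum_r\int u_r\,\varphi\;da_{jr},\qquad u_r=\sum_s\ell^j_s\,m_{rs}. \tag{2.8}$$

For unit $j$ alone the same formula reads $V(\sigma_j)=\sum_rm_r\int\varphi\,da_{jr}$, with $m_r=\mathbb E[h_j\mid\sigma_j=r]$. Therefore

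$$V(\sigma_j)-T_j=-\sum_r\int(u_r-m_r)\,\varphi\;da_{jr}. \tag{2.9}$$

*3) The sign of each term.* Fix a state $r$ of probability $P>0$ and drop the indices $j,r$. The Lemma applies to $p=a\varphi/P$. On $(y_-,y_+)$ the function $\psi=-(\ln a)'$ is nondecreasing, and

$$da=-\psi a\,dy+a_-\delta_{y_-}-a_+\delta_{y_+}.$$

Here $a_\pm\ge0$ are the limits of $a$ from inside the interval, and terms at infinite endpoints are absent. The contribution of $r$ to (2.9) is thus

$$P\int\psi\,(u-m)\,p\,dy+a_-\varphi(y_-)\big(m-u(y_-)\big)+a_+\varphi(y_+)\big(u(y_+)-m\big). \tag{2.10}$$

The last two terms are nonnegative by (2.5). As for the first, $u$ is bounded, $\psi p$ is integrable and $\int(u-m)p=0$. Fubini's theorem and (2.4) then give

$$\int\psi\,(u-m)\,p\,dy=\int_{(y_-,y_+)}\Big(\int_c^\infty(u-m)\,p\,dy\Big)\,d\psi(c)\ge0.$$

Hence $T_j\le V(\sigma_j)$, and (2.3) follows.

*4) Parallel weights.* In the general case, add $R$ Gaussian input components and replace $\omega_j$ by $(\sqrt{1-\varepsilon^2}\,\omega_j,\varepsilon e_j)$. No two of these vectors are parallel, and the numbers $V(\sigma_j)$ are unchanged. As $\varepsilon\to0$, the quantities $A(c)$ and the first $N$ components of $A(c)M(c)$ converge to their original values. So (2.3) holds in the limit.

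*5) Equality.* For orthogonal weights the pairs $(h_j,\sigma_j)$ are independent and $M(\sigma)=\sum_j\omega_j\,\mathbb E[h_j\mid\sigma_j]$, which gives equality.

Conversely, assume that no unit is idle, that no two weights are parallel, and that $\omega_i\cdot\omega_j\neq0$ for some $i\ne j$. For a suitable state of unit $i$, its probability given $h_j=y$ is a Gaussian smoothing of a nonconstant bounded function. It is therefore analytic and nonconstant in $y$, and the strict form of the Lemma applies to the $\ell^j_s$.

Take a response of unit $j$ that is not almost everywhere constant. Being bounded, it cannot be an exponential on the whole line. So either it jumps at a finite endpoint or its $\psi$ is nonconstant. In both cases (2.10) is positive. ∎

### 2.3 Optimal encoders.

For $h$ standard normal, put $v(\beta)=\big(\mathbb E[h\tanh\beta h]\big)^2$. This function increases from $0$ to $2/\pi$.

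**Theorem 2:** *Let the input be standard Gaussian.*

*(a) Every layer of $R$ threshold units has $V(\sigma)\le2R/\pi$. For $R\le N$, the least squared error over all weights, thresholds and decoders is $N-2R/\pi$. A layer attains it if and only if its weight vectors are mutually orthogonal and its thresholds vanish.*

*(b) Every layer of $R$ sigmoid units with $0<\beta_j\le\beta$ has $V(\sigma)\le R\,v(\beta)$. For $R\le N$, the least squared error is $N-R\,v(\beta)$. It is attained by orthogonal weights, zero thresholds and $\beta_j=\beta$.*

The condition in (b) amounts to a fixed temperature $1/\beta$ and weight vectors of length at most one.

**Proof:** By Theorem 1 and (2.2), the bounds and their attainment reduce to optimizing one unit.

*a) Zero temperature.* A threshold unit recovers

$$J(\theta)=\frac{\varphi(\theta)^2}{\Phi(\theta)\Phi(-\theta)},\qquad J(0)=\frac2\pi. \tag{2.11}$$

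This even function is strictly decreasing for $\theta>0$ [Sampford 53]. Indeed, $\lambda(\theta)=\varphi(\theta)/\Phi(-\theta)$ has derivative $1-\operatorname{Var}(h\mid h>\theta)<1$, so that $(\ln J)'=\lambda(\theta)-\lambda(-\theta)-2\theta<0$.

An optimal layer therefore has zero thresholds. It cannot contain two parallel weights, since the two units would form a single log-concave unit, recovering at most $1<4/\pi$. Orthogonality now follows from Theorem 1.

*b) Finite temperature.* A sigmoid unit can be written as $\operatorname{sign}(h+\eta-\theta)$, with $\eta$ an independent logistic variable. If $f$ and $F$ are the density and distribution function of $h+\eta$, the unit recovers $f(\theta)^2/\big(F(\theta)(1-F(\theta))\big)$.

The logistic law is a scale mixture of centred normal laws [Andrews and Mallows 74]. So $h+\eta$ is distributed as $Sg$, with $g$ standard normal and $S>0$ independent of $g$. Put $\chi(x)=\sqrt{x(1-x)}$. The bound $J\le J(0)$ says that $\varphi\le2\varphi(0)\,\chi(\Phi)$, and thus

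$$f(\theta)=\mathbb E\frac{\varphi(\theta/S)}S\le2\varphi(0)\,\mathbb E\frac{\chi(\Phi(\theta/S))}{S}\le2f(0)\,\mathbb E\,\chi(\Phi(\theta/S))\le2f(0)\,\chi(F(\theta)).$$

The second inequality holds because $\chi(\Phi(\theta/S))$ is nondecreasing in $S$ while $1/S$ decreases. The third is the concavity of $\chi$. So $\theta=0$ is optimal, and it gives the value $v(\beta_j)\le v(\beta)$. ∎

In particular, the encoder of [Elizalde et al 91] for $N=2^R$, though designed for unary patterns, is an optimal encoder of Gaussian inputs.

### 2.4 Noisy inputs.

Suppose that the layer sees $\xi=\rho\,\xi_0+\sqrt{1-\rho^2}\,z$, where $0<\rho<1$ and the signal $\xi_0$ and the noise $z$ are independent standard Gaussian vectors. All units share the same noise, so they are in general dependent given $\xi_0$. The usual subadditivity for independent channels therefore does not apply.

**Theorem 3:** *In this setting, any layer of log-concave units satisfies*

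$$I(\sigma;\xi_0)\le\sum_{j=1}^RI(\sigma_j;\xi_0), \tag{2.12}$$

*with equality for mutually orthogonal weights. Among layers of $R\le N$ threshold units, orthogonal weights with zero thresholds maximize $I(\sigma;\xi_0)$ for every $\rho$.*

**Proof:** We use a form of the relation between information and estimation of [Guo et al 05]. Let $B_t$ be Brownian motion in $\mathbb R^N$, with $\xi=B_1$ and $\xi_0=B_{\rho^2}/\rho$.

Given $B_t=b$, the input is $b+\sqrt{1-t}\,g$ with $g$ standard Gaussian. The layer then acts on $g$ with the log-concave responses $h\mapsto a_{jr}(\omega_j\cdot b+\sqrt{1-t}\,h)$. Call $V^{t,b}$ the variance of $g$ that it recovers.

For $t<1$, the function $P_c(t,b)=\mathbb P(\sigma=c\mid B_t=b)$ is smooth and positive. Its gradient in $b$ is $(1-t)^{-1/2}\,\mathbb E[g\,1_{\sigma=c}\mid B_t=b]$. Since $P_c(t,B_t)$ is a martingale, Itô's formula for $\sum_cP_c\ln P_c$ yields

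$$I(\sigma;\xi_0)=\frac12\int_0^{\rho^2}\mathbb E\sum_c\frac{|\nabla P_c|^2}{P_c}\,dt=\int_0^{\rho^2}\frac{\mathbb E\,V^{t,B_t}(\sigma)}{2(1-t)}\,dt. \tag{2.13}$$

The same formula holds for each $\sigma_j$. Applying Theorem 1 under the integral gives (2.12), together with the equality for orthogonal weights.

For one threshold unit the numerator in (2.13) is $\mathbb E\,J\big((\theta_j-\omega_j\cdot B_t)/\sqrt{1-t}\big)$. As a function of $\theta_j$, this is a convolution of two even unimodal functions, so it is largest at zero. ∎

The inequalities (2.3) and (2.12) extend to deterministic units $\sigma_j=f_j(h_j)$ with any monotone $f_j$, such as rectified linear units. Rounding the outputs on nested finite grids gives multi-state log-concave units, and both $V$ and $I$ converge along the resulting increasing σ-algebras.

## 3 Binary input patterns.

Now let $\xi$ be uniform on $\{-1,+1\}^N$. Define the best overlap

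$$q(N,R)=\max\ \frac1N\,\mathbb E\big[\xi\cdot d(\sigma)\big], \tag{3.1}$$

the maximum being over all layers of $R$ threshold units and all maps $d:\{-1,+1\}^R\to\{-1,+1\}^N$. An overlap $q$ corresponds to an expected fraction $(1-q)/2$ of wrong output bits.

**Theorem 4:** *For $1\le R\le N$ and $\alpha=R/N$,*

$$q(N,R)=\sqrt{\frac{2\alpha}{\pi}}\,\Big(1+O(\alpha^{1/80})\Big), \tag{3.2}$$

*with an absolute implied constant. Consequently, when $q\to0$ and $q^2N\to\infty$, the least number of threshold units in a layer that allows overlap $q$ is $(1+o(1))\,\frac\pi2\,q^2N$.*

For unrestricted encoders, Shannon's rate is $(1+o(1))\,q^2/(2\ln2)$ bits per input. The ratio of the two is $\pi\ln2\approx2.18$.

The lower bound in (3.2) comes from majorities. Take $R$ disjoint blocks of $k=\lfloor N/R\rfloor$ inputs, store the sign of the sum of each block, and copy it to the whole block. The expected modulus of a block sum is $\sqrt{2k/\pi}\,(1+O(1/k))$, so the overlap is $\sqrt{2\alpha/\pi}\,(1+O(\alpha))$.

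The rest of this section proves the upper bound. The ordinary central limit theorem is not enough, because $R$ may be proportional to $N$ and the weights are arbitrary.

Fix a layer, a decoder and a small $\varepsilon>0$, and put $\delta=\varepsilon^3$. All implied constants are absolute, and $\|X\|=(\mathbb E|X|^2)^{1/2}$. We shall twice use the following consequence of the subadditivity and concavity of entropy. If a random sign vector $\tilde\sigma$ differs from $\sigma$ in $O(\varepsilon R)$ places on average, then

$$H(\sigma\mid\tilde\sigma)=O\big(R\,\varepsilon\ln(1/\varepsilon)\big). \tag{3.3}$$

### 3.1 Removal of the heavy inputs.

The first step is a many-unit version of the critical index argument [Servedio 07, Gopalan et al 10]. Put $K=8\ln(1/\varepsilon)$ and give each unit a counter, initially zero. Inputs will be deleted one at a time. A unit is *live* while its counter is below $K$ and its weights on the undeleted inputs are not all zero.

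At each stage, let $W$ be the weight matrix of the live units on the undeleted inputs, with rows rescaled to length one. If some column $i$ has length greater than $\delta$, add $W_{ji}^2$ to the counter of each live unit $j$ and delete input $i$. Otherwise stop.

No counter exceeds $K+1$, and each deletion adds more than $\delta^2$ to their sum. So the set $C$ of deleted inputs, which depends only on the weights, satisfies

$$|C|\le R(K+1)/\delta^2=O(\varepsilon^{-7}R). \tag{3.4}$$

We claim that each dead unit can be predicted from $\xi_C$ with error probability at most $\varepsilon$. This is clear if all its nonzero weights have been deleted. Otherwise follow, until the unit dies, the quantity

$$z=\frac{\text{deleted part of the field}-\theta_j}{\text{length of the remaining weight vector}}.$$

A deletion with $w=W_{ji}$ changes $z$ to $z'=(z+w\xi_i)/\sqrt{1-w^2}$. Put $k=1+w^2\le2$. Averaging over $\xi_i$ and using $\cosh x\le e^{x^2/2}$, we find

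$$\mathbb E\,e^{-z'^2/8}\le e^{-k(z^2+w^2)/8}\cosh(kzw/4)\le e^{-z^2/8}\,e^{-w^2/8}.$$

When the unit dies, we thus have $\mathbb E\,e^{-z^2/8}\le e^{-K/8}=\varepsilon$. By Hoeffding's inequality, $\sigma_j$ differs from $\operatorname{sign}z$ with conditional probability at most $e^{-z^2/2}$. This proves the claim.

From now on $W$ denotes the final matrix and $\xi'$ the vector of the $n=N-|C|$ undeleted inputs. If $n=0$, then (3.4) already gives the bound (3.14) below, so assume $n\ge1$.

A live unit is $\sigma_j=\operatorname{sign}((W\xi')_j-t_j)$, where $t_j$ is a function of $\xi_C$. Introduce the noisy fields

$$Y=W\xi'+\varepsilon Z,$$

with $Z$ an independent standard Gaussian vector. Let $\sigma'_j$ be $\operatorname{sign}(Y_j-t_j)$ for live units, and the prediction above for dead ones.

The rows of $W$ have length one and entries at most $\delta$ in modulus. By the Berry–Esseen theorem, $|(W\xi')_j-t_j|\le\varepsilon|Z_j|$ has probability $O(\varepsilon+\delta)$. With (3.3), this gives

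$$\mathbb P(\sigma_j\ne\sigma'_j)=O(\varepsilon),\qquad H(\sigma\mid Y,\xi_C)=O\big(R\,\varepsilon\ln(1/\varepsilon)\big). \tag{3.5}$$

### 3.2 Linearization of the decoder.

A small conditional entropy could still have a large effect on conditional means. We exclude this by revealing a few random inputs, as in [Montanari 08, Raghavendra and Tan 12].

Order the undeleted inputs at random and put $L=\lceil\sqrt\varepsilon\,n\rceil$. Let $D$ consist of the first $l$ of them, with $l$ uniform in $\{0,\dots,L-1\}$, and let $B$ consist of the others. Write $F=\xi_{C\cup D}$. The chain rule, applied to the first $L$ inputs and averaged over the order, gives

$$\mathbb E_D\sum_{i\in B}I(\sigma;\xi_i\mid Y,F)\le\frac nL\,H(\sigma\mid Y,\xi_C).$$

By Pinsker's inequality, the squared difference of the means of two laws on $\{-1,+1\}$ is at most twice their relative entropy. Together with (3.5), this shows that

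$$\Delta_D=\big\|\mathbb E[\xi_B\mid\sigma,Y,F]-\mathbb E[\xi_B\mid Y,F]\big\|\quad\text{satisfies}\quad\mathbb E_D\,\Delta_D=O(\varepsilon^{1/5}\sqrt R). \tag{3.6}$$

Now fix $D$. Let $U$ be formed by the columns $u_i$, $i\in B$, of $W$, and set

$$Y^\circ=U\xi_B+\varepsilon Z,\qquad G=UU^T+\varepsilon^2I,\qquad X=G^{-1/2}Y^\circ.$$

The pairs $(Y,F)$ and $(Y^\circ,F)$ determine each other, and $F$ is independent of $(\xi_B,Y^\circ)$. Hence $\mathbb E[\xi_B\mid Y,F]=\mathbb E[\xi_B\mid Y^\circ]$. The vector $X$ is centred with identity covariance.

Put

$$\zeta=\varepsilon^{-1}\mathbb E[Z\mid Y^\circ],\qquad e=\mathbb E[\xi_B\mid Y^\circ]-U^T\zeta.$$

Differentiation of the density of $Y^\circ$ shows that $-\zeta$ is its logarithmic gradient.

To estimate $e_i$, we may assume $u_i\ne0$, since otherwise $e_i=0$. Let $a=|u_i|/\varepsilon\le1$, $z=u_i\cdot Z/|u_i|$ and $y=a\xi_i+z$. Then $e_i=\mathbb E[\xi_i-az\mid Y^\circ]$. Moreover, $Y^\circ$ is a function of $y$ and of variables independent of $(\xi_i,z)$. Therefore

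$$\|e_i\|\le\big\|\mathbb E[\xi_i-az\mid y]\big\|=\big\|(1+a^2)\tanh(ay)-ay\big\|\le a^3\,\big\||y|+|y|^3/3\big\|=O(a^3).$$

Since $|u_i|\le\delta$ and $\sum_i|u_i|^2\le R$, we get

$$\|e\|^2=O(\delta^4\varepsilon^{-6}R)=O(\varepsilon^6R). \tag{3.7}$$

Taking conditional expectations in the definition of $Y^\circ$ gives $Y^\circ=G\zeta+Ue$. In terms of the contraction $Q=G^{-1/2}U$, it follows that

$$G^{1/2}\zeta=X-Qe,\qquad\mathbb E[\xi_B\mid Y^\circ]=Q^TX+(I-Q^TQ)\,e. \tag{3.8}$$

Conditioning the second identity on $\sigma$, we arrive at

$$\big\|\mathbb E[\xi_B\mid\sigma]\big\|\le\big\|\mathbb E[X\mid\sigma]\big\|+\|e\|+\Delta_D. \tag{3.9}$$

### 3.3 Comparison with a Gaussian layer.

We use two inequalities for a law $\mu$ and the standard Gaussian law $\gamma$, in any dimension:

$$\inf_{X\sim\mu,\ g\sim\gamma}\mathbb E|X-g|^2\ \le\ 2\,\mathrm{KL}(\mu\,\|\,\gamma)\ \le\ \int\Big|\nabla\ln\frac{d\mu}{d\gamma}\Big|^2d\mu. \tag{3.10}$$

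The infimum is over couplings and KL denotes relative entropy. The first is due to [Talagrand 96] and the second to [Gross 75].

The logarithmic gradient of the density of our $X$ is $-G^{1/2}\zeta$. By (3.8), the right side of (3.10) is then $\|Qe\|^2\le\|e\|^2$.

Split $X=(X_1,X_2)$, where $X_1$ corresponds to the eigenvalues of $G$ larger than $1/\varepsilon$. As $\operatorname{tr}G\le2R$,

$$\|X_1\|^2=\dim X_1\le2\varepsilon R. \tag{3.11}$$

Apply the first inequality of (3.10) to the law of $X_2$ given $X_1$, and use the chain rule for relative entropy. This yields a standard Gaussian vector $g$, independent of $X_1$, with $\|X_2-g\|\le\|e\|$. We generate $g$ from $X$ and fresh randomness, so that it is independent of $(X_1,F)$.

Let $\sigma''$ be obtained from $\sigma'$ by replacing $Y^\circ$ with $Y^*=G^{1/2}(X_1,g)$, keeping $F$ fixed. Then

$$\|Y^*-Y^\circ\|^2\le\|e\|^2/\varepsilon=O(\varepsilon^5R).$$

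A live unit can change only if $|Y_j-t_j|\le\varepsilon^2$ or $|Y^*_j-Y^\circ_j|>\varepsilon^2$. The first event has probability at most $\varepsilon$, because of the noise $\varepsilon Z_j$. The probabilities of the second add up to $O(\varepsilon R)$, by Chebyshev's inequality. In view of (3.5), the bound (3.3) applies to $\sigma''$.

Put $T=(X_1,F,\sigma'')$. Given $(X_1,F)$, each component of $\sigma''$ is either constant or a threshold unit acting on $g$. Theorem 2(a) therefore gives

$$\big\|\mathbb E[g\mid T]\big\|^2\le2R/\pi. \tag{3.12}$$

Given $T$, the law of $g$ is $\gamma$ conditioned on a convex set $\Omega$. The function

$$\lambda\mapsto\ln\mathbb E[e^{\lambda\cdot g}\mid T]-|\lambda|^2/2=\ln\frac{\gamma(\Omega-\lambda)}{\gamma(\Omega)}$$

is concave by Prékopa's theorem, so it lies below its tangent $\lambda\cdot\mathbb E[g\mid T]$ at the origin. Conditioning further on $\sigma$ multiplies the density of $g$ by at most $1/\mathbb P(\sigma\mid T)$. Jensen's inequality and optimization in $\lambda$ now give

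$$\big|\mathbb E[g\mid T,\sigma]-\mathbb E[g\mid T]\big|^2\le-2\ln\mathbb P(\sigma\mid T).$$

The mean of the right side is $2H(\sigma\mid T)=O(R\varepsilon\ln(1/\varepsilon))$. Combining this with (3.7), (3.11) and (3.12), we obtain

$$\big\|\mathbb E[X\mid\sigma]\big\|\le\|X_1\|+\|X_2-g\|+\big\|\mathbb E[g\mid T,\sigma]\big\|\le\Big(\sqrt{2/\pi}+O(\varepsilon^{1/5})\Big)\sqrt R. \tag{3.13}$$

It remains to collect the estimates. The set $D$ is independent of $\xi$, and every undeleted input belongs to it with the same probability, at most $\sqrt\varepsilon$. The Cauchy–Schwarz inequality thus gives

$$\mathbb E[\xi\cdot d(\sigma)]\le|C|+\frac{\sqrt N}{1-\sqrt\varepsilon}\ \mathbb E_D\big\|\mathbb E[\xi_B\mid\sigma]\big\|.$$

By (3.4), (3.6), (3.7), (3.9) and (3.13),

$$\frac1N\,\mathbb E[\xi\cdot d(\sigma)]\le\Big(\sqrt{2/\pi}+O(\varepsilon^{1/5})\Big)\sqrt\alpha+O(\varepsilon^{-7}\alpha). \tag{3.14}$$

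For small $\alpha$, the choice $\varepsilon=\alpha^{1/16}$ proves (3.2). For $\alpha$ bounded away from zero, (3.2) holds trivially by enlarging the constant. The last assertion of Theorem 4 follows by solving for $R$. ∎

## 4 Conclusions.

For white Gaussian inputs, a layer of log-concave units never recovers more variance than the sum of what its units recover separately. The same is true of the information it carries under white Gaussian input noise. With $R\le N$ threshold units, or sigmoid units with bounded weights, the orthogonal encoder with zero thresholds therefore has the least squared error, however elaborate the later layers may be.

For random binary patterns at low rate, majorities of disjoint blocks are asymptotically optimal among all threshold layers. The factor $\pi\ln2$ that separates them from Shannon's bound is a cost of the one-layer encoder, and no decoder can remove it.

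We have not found the optimum for $R>N$, for Gaussian inputs with unequal variances, or for binary inputs at a fixed positive rate. It would also be of interest to know whether (2.3) holds for units whose responses are log-concave functions of several fields, such as winner-take-all groups.

## A Appendix: A correlation inequality on the line.

Call a density *admissible* if it is log-concave and has all exponential moments finite. This class is preserved by translations, reflections, restrictions to intervals and exponential tilts.

Let $p$ be an admissible density on $[0,\infty)$, with mean $m$ and variance $v$. Let $c$ be such that $P=\int_c^\infty p$ lies in $(0,1)$. For a bounded log-concave $\ell$ with $Z_\ell=\int\ell p>0$, let $m_\ell$ and $P_\ell$ be the mean and the probability of $(c,\infty)$ under $\ell p/Z_\ell$.

In appendix B we recall that $v<m^2$, and prove the two properties

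$$\ell(0)\,m_\ell\le\Big(m-\frac vm\Big)\ell(0)+\frac vm\,Z_\ell, \tag{A.1}$$

$$\ell(0)\,P_\ell\le\ell(0)\,P+\kappa\,\big(Z_\ell P_\ell-\ell(0)P\big), \tag{A.2}$$

where $\kappa>0$ depends only on $p$ and $c$. Inequality (A.1) is strict unless $\ell$ is constant $p$-almost everywhere.

Suppose that $0$ is the left endpoint of the support of $p$, and let the $\ell_s$ be as in the Lemma. By continuity, $Z_s=0$ implies $\ell_s(0)=0$, so such $s$ may be omitted. We have

$$\sum_s\ell_s(0)=\sum_sZ_s=1,\qquad\sum_sZ_sP_s=P.$$

Summing (A.1) and (A.2) over $s$ gives

$$\sum_s\ell_s(0)\,m_s\le m,\qquad\sum_s\ell_s(0)\,P_s\le P. \tag{A.3}$$

After a translation or a reflection, the first of these is (2.5).

Next, multiply (A.1) by $P_s$ before summing. Since $m-v/m>0$, the second inequality in (A.3) yields

$$\sum_s\ell_s(0)\,P_s\,m_s\le\Big(m-\frac vm\Big)P+\frac vm\,P=P\,m. \tag{A.4}$$

To deduce (2.4), return to the density $p$ of the Lemma and cut it off at a moving point $b\in(y_-,c]$. Let $Z_s(b)$ and $m_s(b)$ be the mass and the mean of $\ell_sp$ on $(b,\infty)$, and let $Z(b)$ and $m(b)$ be those of $p$. Consider

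$$\Psi(b)=\sum_sZ_s(c)\,m_s(b)-Z(c)\,m(b),$$

the sum being over those $s$ with $Z_s(c)>0$. Then $\Psi(c)=0$, while $\Psi(b)$ tends to the left side of (2.4) as $b\downarrow y_-$.

From $m_s'(b)=\ell_s(b)\,p(b)\,(m_s(b)-b)/Z_s(b)$ we get, for $b<c$,

$$\Psi'(b)=p(b)\Big[\sum_s\ell_s(b)\frac{Z_s(c)}{Z_s(b)}\big(m_s(b)-b\big)-\frac{Z(c)}{Z(b)}\big(m(b)-b\big)\Big].$$

The bracket is nonpositive by (A.4), applied to $p$ conditioned on $(b,\infty)$ with the origin moved to $b$. So $\Psi$ is nonincreasing, which proves (2.4).

Under the last hypothesis of the Lemma, some $\ell_s$ is nonconstant on $(c,y_+)$. For this $s$ we have $P_s>0$, and (A.1) is strict in each of the applications above. Hence (2.4) and the first inequality of (2.5) are strict. The second is strict by reflection. ∎

## B Appendix: Proof of two properties.

We need two known facts about an admissible density $f$ with mean $m$, variance $v$ and third central moment $\mu_3$ (see [Karlin et al 61, Bubeck and Eldan 19]):

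$$v<m^2\ \text{ if $f$ is supported in }[0,\infty),\qquad\mu_3\le2v^{3/2}. \tag{B.1}$$

Their proofs are short. For the first, let $g$ be the exponential density of mean $m$. The ratio $f/g$ is log-concave and tends to zero, so $\{f>g\}$ is a bounded interval, with endpoints $y_1,y_2$. Since $f\neq g$, we have $\int(f-g)(y-y_1)(y-y_2)\,dy<0$, which says that $v<m^2$.

For the second, let $g$ be the shifted exponential density with mean $m$ and variance $v$, supported on $[y_0,\infty)$. Let $y_1\le y_2$ be the endpoints of the interval $\{y\ge y_0:f>g\}$, both taken equal to $y_0$ if it is empty. Then $(f-g)(y-y_0)(y-y_1)(y-y_2)\le0$ everywhere. Integrating, we find that $\mu_3$ is at most the third central moment of $g$, which is $2v^{3/2}$.

If $\ell(0)=0$, then (A.2) is trivial and (A.1) holds strictly. By homogeneity we may therefore assume $\ell(0)=1$. For every real $t$, the function $\ln\ell(y)-ty$ is then concave and vanishes at zero. Consequently

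$$\{y\ge0:\ \ell(y)\ge e^{ty}\}\quad\text{is an interval containing }0. \tag{B.2}$$

We write $Z(t)=\int e^{ty}p$, and $m(t)$, $v(t)$, $\mu_3(t)$ for the mean, variance and third central moment of $e^{ty}p/Z(t)$. Thus $Z'=mZ$, $m'=v$ and $v'=\mu_3$.

### B.1 Proof of (A.1).

Since $Z(t)$ increases from $0$ to $\infty$, there is a $t$ with $Z(t)=Z_\ell$. By (B.2), the function $(\ell-e^{ty})p$ is first nonnegative and then nonpositive, and its integral is zero. Hence $m_\ell\le m(t)$, with equality only if $\ell=e^{ty}$ $p$-almost everywhere.

Regard $m(t)$ as a function of $Z(t)$. Its slope is $v/(mZ)$, and by (B.1)

$$\frac d{dt}\ln\frac v{mZ}=\frac{\mu_3}v-\frac vm-m\le-\frac{(m-\sqrt v)^2}m<0.$$

The function is therefore strictly concave, and lies below its tangent at $t=0$:

$$m(t)\le m(0)+\frac{v(0)}{m(0)}\,\big(Z(t)-1\big).$$

This proves (A.1). Equality requires $t=0$ and $\ell=1$ $p$-almost everywhere. ∎

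### B.2 Proof of (A.2).

Let $Z_\pm(t)$, $m_\pm(t)$ and $v_\pm(t)$ be the mass, mean and variance of $e^{ty}p$ on $(c,\infty)$ and on $[0,c]$ respectively. Put $P(t)=Z_+/Z$, and regard it as a function of $Z_+$, which increases from $0$ to $\infty$. Its slope is

$$\kappa(t)=\frac{Z_-\,(m_+-m_-)}{Z^2\,m_+}>0.$$

By (B.1) applied on $[c,\infty)$, we have $v_+\le(m_+-c)^2\le m_+(m_+-m_-)$. Therefore

$$\frac d{dt}\ln\kappa=m_--2m+\frac{v_+-v_-}{m_+-m_-}-\frac{v_+}{m_+}\le m_--2m+\frac{v_+\,m_-}{m_+(m_+-m_-)}\le2(m_--m)<0.$$

So this function is concave too. With $\kappa=\kappa(0)$,

$$P(t)\le P+\kappa\,\big(Z_+(t)-P\big). \tag{B.3}$$

Letting $t\to-\infty$ gives $0\le P-\kappa P$, which is (A.2) in the case $P_\ell=0$.

If $P_\ell>0$, choose $t$ with $Z_+(t)=Z_\ell P_\ell=\int_c^\infty\ell p$. Then $\ell(y)\ge e^{ty}$ for some $y>c$, and by (B.2) this holds on all of $[0,c]$. Hence $\int_0^c\ell p\ge Z_-(t)$, so that $P_\ell\le P(t)$. Now (B.3) gives (A.2). ∎
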